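# On the multivalued maps that have the cutting plane property

Claude

*Autonomous unpublished manuscript*

Pseudomonotone$_*$ maps have the cutting plane property. The known converse for multivalued maps assumes pseudomonotonicity and convex, w*-compact values, and it concerns interior points only. We show that an arbitrary multivalued map on a convex subset $K$ of a Banach space has the cutting plane property on all subsets of $K$ if and only if its variational inequalities have the same solutions as those of a pseudomonotone$_*$ map, which we construct explicitly. For open $K$, this means that the map becomes pseudomonotone$_*$ once every value containing $0$ is replaced by $\{0\}$. We then ask on which subsets the property has to be tested. For maps on open convex sets, compact convex subsets suffice if the values are w*-closed, and they suffice for arbitrary values exactly when the space is separable. We also characterize the spaces in which they suffice for norm-closed convex values. Finally, for maps with nonempty, convex, weakly compact values on a Hilbert space of dimension at least two, the congruent copies of one finite-dimensional compact convex set suffice if and only if its relative boundary contains a nondegenerate segment.

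*Keywords:* Cutting plane property; Pseudomonotone$_*$ maps; Variational inequality problems; Separable Banach spaces.

*AMS Subject Classification:* 49J40; 47H05; 47H04; 46B26; 52A20.

## 1 Introduction

Let $K$ be a nonempty convex subset of a real Banach space $X$, and let $T:K\to 2^{X^*}$ be a multivalued map. For $C\subseteq K$, the solution set of the Stampacchia variational inequality on $C$ is

$$S(T,C)=\{x\in C:\ \exists x^*\in T(x)\ \ \forall z\in C,\ \langle x^*,z-x\rangle\ge 0\}.$$

The map $T$ has the *cutting plane property* (CPP) on $C$ if

$$\left.\begin{array}{c}x\in S(T,C),\quad y\in C\\ \langle y^*,x-y\rangle\ge0\ \text{ for some } y^*\in T(y)\end{array}\right\}\Rightarrow y\in S(T,C). \tag{1}$$

Under (1), an iterate that is not a solution provides a hyperplane having all solutions strictly on one side.

This property lies behind the use of paramonotone maps in algorithms [1, 2]. It also led Crouzeix, Marcotte and Zhu [3] to introduce pseudomonotone$_*$ maps. Hadjisavvas and Schaible gave the multivalued definition used here and proved the following theorem.

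THEOREM 1.1 [4, Theorem 4.1] *Let $T$ be pseudomonotone on $K$.*

*(i) If $T$ is pseudomonotone$_*$, it has the CPP on all subsets of $K$.*

*(ii) If the values of $T$ are convex and w\*-compact, and $T$ has the CPP on all compact convex subsets of $K$, then $T$ is pseudomonotone$_*$ on $\operatorname{int}K$.*

They also showed that pseudomonotonicity need not be assumed when $T$ is single-valued and hemicontinuous [4, Proposition 4.3], and that the conclusion of (ii) may fail on the whole of $K$ [4, Example 4.2]. Later work related pseudomonotone$_*$ maps to the maximum principle sufficiency [5], to equilibrium bifunctions [6] and to pseudoconvex minimization [7]; see also the survey [8]. Characterizations of pseudomonotonicity itself through solution sets can be found in [9, 10]. To our knowledge, Theorem 1.1(ii) has remained the strongest converse for multivalued maps.

In this paper we obtain a characterization that makes no assumption on $T$ and holds on all of $K$. With $T$ we associate an explicit map $T_K$ having the same solutions on every subset of $K$. We prove that $T$ has the CPP on all subsets of $K$ if and only if $T_K$ is pseudomonotone$_*$ (Theorem 3.2). When the values are nonempty, it is enough to have the CPP near each point.

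We then return to compact convex test sets. Under the assumptions of Theorem 1.1(ii), but without pseudomonotonicity, triangles already suffice for the full characterization. If $K$ is open or closed, compact convex sets suffice for all w*-closed values, and for arbitrary values when $X$ is separable (Theorem 4.2). We show that separability is necessary for the latter statement. We also determine the spaces in which "convex and w*-compact" may be replaced, in Theorem 1.1(ii), by "convex and norm-closed" (Theorem 4.4 and Corollary 4.5).

In the last section we work in a Hilbert space and test the CPP on the congruent copies of a single finite-dimensional compact convex set. We find exactly which sets can be used for maps with nonempty, convex, weakly compact values and, in $\mathbb R^n$, for maps with arbitrary nonempty values.

We now fix the notation. Values of maps may be empty unless the contrary is stated. We write $\mathbb R_+=[0,\infty)$, $\mathbb R_{++}=(0,\infty)$ and $Z_T=\{x\in K:0\in T(x)\}$. The normal cone to $C$ at $x$ is

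$$N_C(x)=\{u^*\in X^*:\langle u^*,z-x\rangle\le0,\ \forall z\in C\}.$$

Annihilators are denoted by $d^\perp$, $Y^\perp$ and $Y^{\perp\perp}\subseteq X^{**}$. A *triangle* is the convex hull of at most three points.

The map $T$ is *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$ for all $(x,x^*),(y,y^*)\in\operatorname{Gr}T$. Following [4, 11], set

$$\widehat T(x)=\begin{cases}\mathbb R_{++}T(x),&x\notin Z_T,\\ N_{L_{T,x}}(x),&x\in Z_T,\end{cases}\qquad L_{T,x}=\{z:\exists z^*\in T(z),\ \langle z^*,z-x\rangle=0\}.$$

A pseudomonotone map $T$ is *pseudomonotone$_*$ on* $M\subseteq K$ if, for $x,y\in M$, $x^*\in T(x)$ and $y^*\in T(y)$, the equalities $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$ imply $x^*\in\widehat T(y)$. We omit $M$ when it is the whole set on which the map is defined.

## 2 Reduced pseudomonotone$_*$ maps

Write $x\preceq y$ if $x\in S(T,\{x,y\})$, that is, if $\langle x^*,y-x\rangle\ge0$ for some $x^*\in T(x)$. We call $x$ and $y$ *tied* if $x\preceq y$ and $y\preceq x$. The CPP on $C$ says that if one of two tied points of $C$ is a solution on $C$, then so is the other. In particular, two maps with the same solution sets have the same tied pairs, and they have the CPP on the same sets. In the language of choice theory, the CPP on all subsets is the weak axiom of revealed preference [12] for the correspondence $C\mapsto S(T,C)$.

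Solution sets give no information on the nonzero elements of $T(x)$ when $x\in Z_T$. For instance, the map whose constant value is the unit ball of $X^*\neq\{0\}$ has the CPP on every set, although it is not pseudomonotone. We therefore define

$$T^\circ(x)=\begin{cases}\{0\},&x\in Z_T,\\ T(x),&x\notin Z_T,\end{cases}$$

and call $T$ *reduced* if $T=T^\circ$. Clearly $S(T^\circ,C)=S(T,C)$ for all $C$. For reduced maps, the definition of pseudomonotonicity$_*$ takes a simple form.

LEMMA 2.1 *A reduced map $F$, defined on any subset of $X$, is pseudomonotone$_*$ if and only if for all $(x,x^*),(y,y^*)\in\operatorname{Gr}F$,*

$$\left.\begin{array}{c}\langle x^*,y-x\rangle\ge0\\ \langle y^*,x-y\rangle\ge0\end{array}\right\}\Rightarrow\ \langle x^*,y-x\rangle=0\ \text{ and }\ x^*\in\mathbb R_{++}F(y). \tag{2}$$

*Proof* Assume (2). By symmetry, its premises also give $\langle y^*,x-y\rangle=0$, so $F$ is pseudomonotone. Since $F$ is reduced, $\mathbb R_{++}F(y)\subseteq\widehat F(y)$ for all $y$. Hence $F$ is pseudomonotone$_*$.

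Conversely, let $F$ be pseudomonotone$_*$ and assume the premises of (2). By pseudomonotonicity both pairings vanish, so $x^*\in\widehat F(y)$ and $y^*\in\widehat F(x)$. If $y\notin Z_F$, this is the desired conclusion. If $y\in Z_F$, then $0=y^*\in\widehat F(x)$. Thus $x\in Z_F$ and $x^*=0\in F(y)$. □

The next lemma allows us to pass back from $T^\circ$ to a pseudomonotone map $T$. The argument at the zeros is taken from the proof of Theorem 1.1(ii) in [4].

LEMMA 2.2 *Let $T$ be pseudomonotone and have the CPP on all triangles in $K$. If the restriction of $T^\circ$ to $M\subseteq K$ is pseudomonotone$_*$, then $T$ is pseudomonotone$_*$ on $M$.*

*Proof* Let $x,y\in M$, $x^*\in T(x)$ and $y^*\in T(y)$ satisfy $\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0$.

Suppose that $y\notin Z_T$. Then $x\notin Z_T$, since otherwise (2), applied to $(x,0)$ and $(y,y^*)$, would give $0\in T(y)$. Hence (2) applies to $(x,x^*)$ and $(y,y^*)$, and it gives $x^*\in\widehat T(y)$.

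Suppose that $y\in Z_T$, and let $z\in L_{T,y}$. Then $z\preceq y$, and $y$ is a solution on $\operatorname{co}\{x,y,z\}$. By the CPP, $z$ is a solution on this triangle, so $z\preceq x$. Pseudomonotonicity yields $\langle x^*,x-z\rangle\ge0$, whence $\langle x^*,z-y\rangle=\langle x^*,z-x\rangle\le0$. Thus $x^*\in\widehat T(y)$. □

We shall also need a local criterion. It is known that local pseudomonotonicity on an interval implies pseudomonotonicity; see [13, Section 2] and the references there. The criterion below concerns the stronger property (2), and it only compares each point with its neighbours on a half-line.

PROPOSITION 2.3 *Let $F$ be a reduced map with nonempty values on $K$. Assume that for every $z\in K$ and $d\in X\setminus\{0\}$ there is $\varepsilon>0$ such that, whenever $0<t<\varepsilon$ and $y=z+td\in K$ is tied with $z$,*

*(α) $\langle z^*,d\rangle\le0$ for all $z^*\in F(z)$;*

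*(β) $\mathbb R_{++}F(y)\cap d^\perp=\mathbb R_{++}F(z)\cap d^\perp$.*

*Then $F$ is pseudomonotone$_*$. In particular, this conclusion holds if (2) holds in a neighbourhood of each point of $K$.*

*Proof* Let $(x,x^*)$ and $(y,y^*)$ satisfy the premises of (2). We may assume that $d=y-x\neq0$. For $t\in[0,1]$ put $x_t=x+td$ and

$$I(t)=\{\langle u^*,d\rangle:u^*\in F(x_t)\}\neq\emptyset.$$

For $s<t$, the points $x_s$ and $x_t$ are tied exactly when $I(s)$ contains a nonnegative number and $I(t)$ contains a nonpositive one.

We claim that if $t<1$ and $I(t)$ contains a positive number, then $I(s)\subseteq(0,\infty)$ for all $s\in(t,1]$. By (α) at $x_t$, this is true for all $s>t$ close to $t$. Suppose that the claim fails, and let

$$\tau=\inf\{s>t:I(s)\not\subseteq(0,\infty)\}>t.$$

If $I(\tau)$ contains a nonpositive number, then $x_\tau$ is tied with every $x_s$, $t<s<\tau$. Apply the assumption at $x_\tau$ in the direction $-d$. By (α), $I(\tau)\subseteq[0,\infty)$, so $0\in I(\tau)$. By (β), $0\in I(s)$ for $s<\tau$ close to $\tau$, a contradiction.

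Thus $I(\tau)\subseteq(0,\infty)$. The infimum is then not attained, so $\tau<1$. But (α) at $x_\tau$ shows that $I(s)\subseteq(0,\infty)$ for $s>\tau$ close to $\tau$, contrary to the definition of $\tau$. The claim follows.

Since $I(1)$ contains a nonpositive number, $I(t)\subseteq(-\infty,0]$ for all $t<1$. Exchanging $x$ and $y$, we get $I(t)\subseteq[0,\infty)$ for all $t>0$. Hence $\langle x^*,d\rangle=\langle y^*,d\rangle=0$, and $0\in I(t)$ for every $t$. Any two points of $[x,y]$ are therefore tied. By (β), the map $t\mapsto\mathbb R_{++}F(x_t)\cap d^\perp$ is locally constant on $[0,1]$, hence constant. It follows that $x^*\in\mathbb R_{++}F(y)$, and Lemma 2.1 applies.

For the last assertion, note that (2), applied to two tied points in both orders, gives (α) and (β). □

## 3 Maps with the cutting plane property

For $x\in K$ and $u^*\in X^*$, we call

$$K(x,u^*)=\{z\in K:\langle u^*,z-x\rangle\ge0\}$$

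a *slice* of $K$. In particular, $K=K(x,0)$ is a slice. We associate with $T$ the map that records which cuts through $x$ turn $x$ into a solution:

$$T_K(x)=\begin{cases}\{0\},&x\in S(T,K),\\ \{u^*\in X^*:x\in S(T,K(x,u^*))\},&x\notin S(T,K).\end{cases}$$

The idea of enlarging a map without changing its solutions comes from the construction of $\widehat T$ in [11]. Here the enlargement takes $K$ into account, and $T$ need not be pseudomonotone.

The map $T_K$ is reduced, and its set of zeros is $S(T,K)$. In both cases of the definition,

$$u^*\in T_K(x)\ \Rightarrow\ x\in S(T,K(x,u^*)). \tag{3}$$

We shall repeatedly use the following elementary fact. If two convex subsets of $K$ coincide in a neighbourhood of a common point $x$, then $x$ is a solution on both or on neither.

PROPOSITION 3.1 *The map $T_K$ has the following properties.*

*(i) $S(T_K,C)=S(T,C)$ for every $C\subseteq K$.*

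*(ii) If $V$ is open and convex, then $T_{K\cap V}=T_K$ on $K\cap V$.*

*(iii) If $x\notin S(T,K)$, then*

$$\mathbb R_{++}(T(x)+N_K(x))\subseteq T_K(x)\subseteq\mathbb R_{++}(T(x)+N_K(x))\cup N_K(x).$$

*(iv) If $N_K(x)=\{0\}$, then $T_K(x)=\mathbb R_{++}T^\circ(x)$.*

*Proof* (i) Let $x\in S(T,C)$, with corresponding element $x^*\in T(x)$. Either $0\in T_K(x)$ or $x^*\in T_K(x)$, so $x\in S(T_K,C)$. Conversely, if $x\in S(T_K,C)$, then $C\subseteq K(x,u^*)$ for some $u^*\in T_K(x)$. By (3), $x\in S(T,C)$.

(ii) This follows from the elementary fact above.

(iii) Let $u^*=k(x^*+n^*)$ with $k>0$, $x^*\in T(x)$ and $n^*\in N_K(x)$. For $z\in K(x,u^*)$ we have $\langle x^*,z-x\rangle\ge-\langle n^*,z-x\rangle\ge0$. This proves the first inclusion.

Now let $u^*\in T_K(x)\setminus N_K(x)$. Choose $x^*\in T(x)$ with $\langle x^*,z-x\rangle\ge0$ on $K(x,u^*)$. The convex set

$$\{(\langle x^*,z-x\rangle,\langle u^*,z-x\rangle):z\in K\}\subseteq\mathbb R^2$$

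contains the origin and misses the quadrant $(-\infty,0)\times(0,\infty)$. By separation, there are $\mu,\lambda\ge0$, not both zero, such that $\lambda u^*-\mu x^*\in N_K(x)$. Here $\mu>0$ because $u^*\notin N_K(x)$, and $\lambda>0$ because $x\notin S(T,K)$. Hence $u^*\in(\mu/\lambda)(x^*+N_K(x))$.

(iv) In this case $x\in S(T,K)$ if and only if $x\in Z_T$. If $x\notin Z_T$, use (iii) and the fact that $0\notin T_K(x)$. □

We can now prove the main result.

THEOREM 3.2 *For an arbitrary map $T:K\to2^{X^*}$, the following are equivalent.*

*(a) $T$ has the CPP on every subset of $K$.*

*(b) $T$ has the CPP on every slice of $K$.*

*(c) $T_K$ is pseudomonotone$_*$ on $K$.*

*(d) There is a pseudomonotone$_*$ map $F$ on $K$ such that $S(F,C)=S(T,C)$ for all $C\subseteq K$.*

*If $T$ has nonempty values, these conditions are also equivalent to:*

*(e) Each point of $K$ has a neighbourhood $V$ such that $T$ has the CPP on every subset of $K\cap V$.*

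*Proof* The implication (a)⇒(b) is trivial, and (c)⇒(d) follows from Proposition 3.1(i). Since the CPP depends only on the solution sets, (d)⇒(a) follows from Theorem 1.1(i).

To prove (b)⇒(c), we verify (2). Let $u^*\in T_K(x)$ and $v^*\in T_K(y)$ satisfy

$$\langle u^*,y-x\rangle\ge0,\qquad\langle v^*,x-y\rangle\ge0.$$

By (3), $x$ is a solution on $C=K(x,u^*)$, which contains $y$. Likewise, $y$ is a solution on $K(y,v^*)$, which contains $x$. Thus $x$ and $y$ are tied, and the CPP on $C$ gives $y\in S(T,C)$. There are two cases.

If $y\in S(T,K)$, the CPP on $K$ gives $x\in S(T,K)$. Hence $u^*=0\in T_K(y)$, and the conclusion of (2) holds.

If $y\notin S(T,K)$, then $C$ and $K$ cannot coincide in a neighbourhood of $y$. Therefore $\langle u^*,y-x\rangle=0$, so that $C=K(y,u^*)$. The relation $y\in S(T,C)$ now means that $u^*\in T_K(y)$. This proves (c).

Finally, (a)⇒(e) is trivial. Assume (e), and let the values of $T$ be nonempty. Then so are those of $T_K$. We may take each $V$ to be an open ball. By what we have proved, $T_{K\cap V}$ satisfies (2). By Proposition 3.1(ii), $T_K$ satisfies (2) near each point of $K$, and Proposition 2.3 yields (c). □

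Let $\operatorname{qi}K=\{x\in K:N_K(x)=\{0\}\}$ be the quasi-interior of $K$. It contains $\operatorname{int}K$, and it can be nonempty when $\operatorname{int}K$ is empty, as for the positive cone of $\ell^2$.

COROLLARY 3.3 *(i) If $T$ has the CPP on every slice of $K$, then the restriction of $T^\circ$ to $\operatorname{qi}K$ is pseudomonotone$_*$. If in addition $T$ is pseudomonotone, then $T$ is pseudomonotone$_*$ on $\operatorname{qi}K$.*

*(ii) If $K$ is open, then $T$ has the CPP on every subset of $K$ if and only if $T^\circ$ is pseudomonotone$_*$.*

*Proof* By Proposition 3.1(iv), property (2) passes from $T_K$ to the restriction of $T^\circ$ to $\operatorname{qi}K$. Thus (i) follows from Theorem 3.2 and Lemmas 2.1 and 2.2. For the remaining implication in (ii), take $F=T^\circ$ in (d). □

So on an open convex set, pseudomonotonicity of $T^\circ$ is a consequence of the CPP, without any continuity assumption. At the boundary, the passage to $T_K$ cannot be avoided, even for a linear monotone map on a set with interior points.

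*Example 3.4* Let $K=\mathbb R_+^2$ and $T(z_1,z_2)=(-z_2,z_1+z_2)$. Then $\langle T(x)-T(y),x-y\rangle=(x_2-y_2)^2$. If $x\ne y$ are tied, it follows that $x_2=y_2$ and $\langle T(x),y-x\rangle=0$, whence $x_2=y_2=0$. All points $(t,0)$, $t\geq0$, belong to $S(T,K)$. Thus $T$ has the CPP on every subset of $K$.

However, $T(0,0)=0$ and $T(1,0)=(0,1)$, so $T=T^\circ$ is not pseudomonotone$_*$ on $K$. The map $T_K$ equals $\{0\}$ on the whole half-axis.

## 4 Compact test sets

Slices need not be compact. In this section we determine when they can be replaced by compact convex sets, as in Theorem 1.1(ii). We begin by showing that such sets control all separable subsets.

LEMMA 4.1 *Let $K$ be open or closed. If $T$ has the CPP on all compact convex subsets of $K$, then it has the CPP on all separable subsets of $K$.*

*Proof* Let $C\subseteq K$ be separable, $x\in S(T,C)$, $y\in C$ and $y\preceq x$. Let $(c_n)$ be dense in $C$. Choose $t_n\in(0,1]$ so that $z_n=y+t_n(c_n-y)\to y$. If $K$ is open, we also require all $z_n$ to lie in a closed ball centred at $y$ and contained in $K$.

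By Mazur's theorem, $Q_0=\overline{\operatorname{co}}\{y,z_1,z_2,\dots\}$ is compact, and in both cases $Q_0\subseteq K$. Hence $Q=\operatorname{co}(Q_0\cup\{x\})$ is a compact convex subset of $K$.

Since $Q\subseteq\overline{\operatorname{co}}\,C$, we have $x\in S(T,Q)$, and therefore $y\in S(T,Q)$. So there is $y^*\in T(y)$ with $\langle y^*,c_n-y\rangle\ge0$ for all $n$. By density, $y\in S(T,C)$. □

Recall that a set is Lindelöf if each of its open covers has a countable subcover. Every w*-closed subset of $X^*$ is w*-Lindelöf, being a countable union of w*-compact sets. If $X$ is separable, then every subset of $X^*$ is w*-Lindelöf, because the closed balls of $X^*$ are then w*-compact and metrizable.

THEOREM 4.2 *Each of the following assumptions implies that $T$ has the CPP on every subset of $K$, and hence that $T_K$ is pseudomonotone$_*$.*

*(i) The values of $T$ are convex and w\*-compact, and $T$ has the CPP on all triangles in $K$.*

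*(ii) The values of $T$ are w\*-compact, and $T$ has the CPP on all polytopes in $K$.*

*(iii) $K$ is open or closed, the values of $T$ are w\*-Lindelöf, and $T$ has the CPP on all compact convex subsets of $K$.*

*If the values are nonempty, it is enough that each point of $K$ have a neighbourhood in which the stated test sets have the CPP.*

*Proof* We verify condition (b) of Theorem 3.2. Suppose that $C$ is a slice, $x\in S(T,C)$, $y\in C$ and $y\preceq x$, but $y\notin S(T,C)$. Then the w*-open sets

$$W_z=\{u^*\in X^*:\langle u^*,z-y\rangle<0\},\qquad z\in C,$$

cover $T(y)$. If the sets $W_z$, $z\in D$, form a subcover, then the CPP fails on every subset of $C$ that contains $D\cup\{x,y\}$.

In case (ii) we can take $D$ finite, and the CPP fails on a polytope. In case (iii) we can take $D$ countable, which contradicts Lemma 4.1.

In case (i), $T(y)$ is disjoint from the w*-closed convex cone $-N_C(y)$. Hence some $v\in X$ is nonnegative on this cone and satisfies $\max_{y^*\in T(y)}\langle y^*,v\rangle<0$. By the bipolar theorem, $v$ lies in the closure of $\mathbb R_+(C-y)$. Since $T(y)$ is bounded, there is $z\in C$ with $T(y)\subseteq W_z$. The CPP then fails on the triangle $\operatorname{co}\{x,y,z\}$.

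For the last assertion, apply the above to the intersection of $K$ with a small ball around each point, taking the ball open if $K$ is open and closed otherwise. Then use condition (e) of Theorem 3.2. □

Some restriction on the values is needed in general. Our counterexamples, here and in the next section, all come from one construction.

Fix $e\in X\setminus\{0\}$, and let $f(z)=\operatorname{dist}(z,\mathbb Re)$. This is a continuous convex function. At each point of $\mathbb Re$, its subdifferential equals

$$B=\{u^*\in e^\perp:\|u^*\|\le1\}.$$

Given nonempty sets $A_0,A_1\subseteq B$, define

$$T(z)=\begin{cases}\partial f(z),&z\notin\mathbb Re,\\ A_1,&z\in\mathbb Re\setminus\{0\},\\ A_0,&z=0.\end{cases} \tag{4}$$

Since $T\subseteq\partial f$, this map is cyclically monotone.

LEMMA 4.3 *The map (4) has the CPP on $C\subseteq X$ provided that either all points of $C\cap\mathbb Re$ belong to $S(T,C)$, or none does.*

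*Proof* Let $x\in S(T,C)$, with corresponding element $x^*$, and let $y\in C$ satisfy $y\preceq x$. The subgradient inequalities at $x$ and $y$ give $f(x)=f(y)$ and $\langle x^*,y-x\rangle=0$. Hence $x^*\in\partial f(y)$.

If $f(y)>0$, then $x^*\in T(y)$ and $\langle x^*,z-y\rangle=\langle x^*,z-x\rangle\ge0$ for all $z\in C$. If $f(y)=0$, then $x,y\in\mathbb Re$ and the assumption applies. □

Call a class $\mathcal A$ of subsets of $X^*$ *admissible* if the following holds: whenever a map $T$ on an open convex set $U\subseteq X$ has values in $\mathcal A$ and has the CPP on all compact convex subsets of $U$, the map $T^\circ$ is pseudomonotone$_*$.

THEOREM 4.4 *(i) The class of w\*-closed sets is admissible in every Banach space.*

*(ii) Each of the following classes is admissible if and only if $X$ is separable: all sets; bounded convex sets; bounded norm-closed sets.*

*(iii) The class of norm-closed convex sets is admissible if and only if*

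$$X^{**}=\bigcup\{Y^{\perp\perp}:Y\text{ is a separable subspace of }X\}. \tag{5}$$

*The same is true for the class of bounded norm-closed convex sets.*

*Whenever one of these classes is not admissible, there is a counterexample with nonempty values on $U=X$ that is cyclically monotone and is not pseudomonotone$_*$.*

*Proof* Assertion (i) and the sufficiency in (ii) follow from Theorem 4.2(iii) and Corollary 3.3.

We prove the sufficiency in (iii). Assume (5). Let $T$ have norm-closed convex values, and let it have the CPP on all compact convex subsets of $U$. By Corollary 3.3, it is enough to prove the CPP on a slice $C=\{z\in U:\langle u^*,z\rangle\ge\alpha\}$.

Let $x\in S(T,C)$, $y\in C$ and $y\preceq x$, and suppose that $y\notin S(T,C)$. Put $w^*=u^*$ if $\langle u^*,y\rangle=\alpha$, and $w^*=0$ otherwise. For all small $v$, we have $y+v\in C$ if and only if $\langle w^*,v\rangle\ge0$. In particular, $T(y)\cap\mathbb R_+w^*=\emptyset$.

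For each $n$, choose $x_n^{**}\in X^{**}$ that strictly separates $T(y)$ from the compact segment $[0,nw^*]$. By (5), there is a separable subspace $Y$ containing $x$ and $y$ such that $x_n^{**}\in Y^{\perp\perp}$ for all $n$.

Lemma 4.1 gives $y\in S(T,C\cap Y)$. Thus some $y^*\in T(y)$ is nonnegative on $\{v\in Y:\langle w^*,v\rangle\ge0\}$. This means that $y^*-\lambda w^*\in Y^\perp$ for some $\lambda\ge0$. Then $\langle x_n^{**},y^*\rangle=\langle x_n^{**},\lambda w^*\rangle$ for all $n$, which is impossible for $n\ge\lambda$.

For the necessity statements, suppose that a set $A\subseteq B$ satisfies

$$0\notin A,\qquad A\cap Y^\perp\ne\emptyset\ \text{ for every separable subspace }Y\subseteq X. \tag{6}$$

Take $A_0=A$ and $A_1=\{0\}$ in (4). If $C$ is separable, then by (6) all points of $C\cap\mathbb Re$ are solutions on $C$. By Lemma 4.3, $T$ has the CPP on all separable sets, and in particular on all compact ones.

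On the other hand, $0\in T(e)$, all elements of $T(0)$ vanish at $e$, and $0\notin\mathbb R_{++}T(0)$. So neither $T$ nor $T^\circ$ is pseudomonotone$_*$. All values other than $T(0)$ are convex and w*-compact. It therefore remains to find a set $A$ satisfying (6) in each class.

Let $X$ be nonseparable. Then $(Y+\mathbb Re)^\perp\neq\{0\}$ for every separable $Y$. Hence $A=\{u^*\in B:\|u^*\|=1\}$ is a bounded norm-closed set satisfying (6).

To obtain a convex one, order a Hamel basis of $e^\perp$ totally. Let $A$ consist of the nonzero elements of $B$ whose last nonzero coordinate is positive. This set is convex. It contains one of $u^*$ and $-u^*$ for every $u^*\in B\setminus\{0\}$, so it satisfies (6).

Finally, suppose that some $x^{**}$ does not belong to the union in (5). For separable $Y$, let $\delta(Y)>0$ be the norm of the restriction of $x^{**}$ to $Y^\perp$. This number does not increase when $Y$ is enlarged. Its infimum $\delta$ is therefore attained at the span of a minimizing sequence of subspaces, and so $\delta>0$. The set

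$$A=\{u^*\in B:\langle x^{**},u^*\rangle\ge\delta/2\}$$

is bounded, norm-closed and convex. It does not contain $0$, and it meets $(Y+\mathbb Re)^\perp$ for every separable $Y$. □

Condition (5) holds in all separable spaces and in all reflexive spaces. It fails in $c_0(\Gamma)$ for uncountable $\Gamma$. Indeed, the elements of a separable subspace $Y$ are supported in one countable set, so the constant function $1\in\ell^\infty(\Gamma)$ does not vanish on $Y^\perp$.

In the original setting of Theorem 1.1 we obtain the following statement.

COROLLARY 4.5 *Let $T$ be pseudomonotone on the convex set $K$ and have the CPP on all compact convex subsets of $K$. Then $T$ is pseudomonotone$_*$ on $\operatorname{int}K$ in each of the following cases: $X$ is separable; the values of $T$ are w\*-closed; the values of $T$ are norm-closed and convex, and (5) holds. In the first and the third case, the condition on $X$ cannot be weakened.*

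*Proof* Apply Theorem 4.4 with $U=\operatorname{int}K$, and then Lemma 2.2. The last assertion follows from the counterexamples in Theorem 4.4. □

## 5 Application to the copies of a single convex set

Let $H$ be a real Hilbert space of dimension at least two, identified with its dual. Let $P\subseteq H$ be a nonempty, finite-dimensional, compact convex set. A *copy* of $P$ is its image under an affine isometry from $\operatorname{aff}P$ into $H$. In analogy with the Pompeiu problem of integral geometry [14], we ask for which $P$ the CPP on the copies of $P$ implies the CPP on all sets.

To include maps defined on an open convex set $U\subseteq H$, we allow the scale to depend on the point. We say that $T$ *passes the $P$-test* on $U$ if for each $z\in U$ there is $r>0$ such that every copy of $rP$ containing $z$ lies in $U$, and $T$ has the CPP on it. If $U=H$ and $T$ has the CPP on all copies of $P$, this holds with $r=1$.

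THEOREM 5.1 *(i) Suppose that the relative boundary of $P$ contains a nondegenerate segment. If $T$ has nonempty, convex, weakly compact values and passes the $P$-test on $U$, then $T^\circ$ is pseudomonotone$_*$. Hence $T$ has the CPP on every subset of $U$.*

*(ii) Otherwise, there is a single-valued, cyclically monotone map on $H$ that has the CPP on all copies of $rP$, for all $r>0$, but is not pseudomonotone$_*$.*

*Proof* (i) We verify the assumptions of Proposition 2.3 for $T^\circ$. Fix $z\in U$ and a unit vector $d$. After replacing $P$ by $rP$, we may assume that every copy of $P$ containing $z$ lies in $U$ and has the CPP.

Let $m=\dim P\ge2$. Choose an $m$-dimensional ball of largest radius $\rho$ in $P$, and a point $b$ at which it touches the relative boundary. Let $[o-\ell a,o+\ell a]$, with $\|a\|=1$ and $\ell>0$, be a segment in the relative boundary. Consider a point $y=z+td$ tied with $z$, where $0<t<\min\{\rho,\ell\}$.

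For $p\in U\setminus Z_T$, separation gives a vector on which all elements of $T(p)$ are negative. Let $E_p$ be an $m$-dimensional subspace containing this vector and $d$. Then $p$ is not a solution on any copy of $P$ that lies in $U\cap(p+E_p)$ and has $p$ in its relative interior.

*Step 1: zeros.* Let $\{p,q\}=\{y,z\}$, and suppose that $q\in Z_T$ and $p\notin Z_T$. Place a copy of $P$ in $p+E_p$ with the centre of the inscribed ball at $p$. Since $t<\rho$, this copy contains both $p$ and $q$. The point $q$ is a solution on it and $p$ is not, contrary to the CPP.

Thus $y$ and $z$ are both zeros, or neither is. In the first case $T^\circ(y)=T^\circ(z)=\{0\}$, and (α) and (β) hold. From now on we assume that neither is a zero.

*Step 2: condition (α).* Suppose that some $z^*\in T(z)$ satisfies $\langle z^*,d\rangle>0$. Fix such a $z^*$, and put $c=\langle z^*,d\rangle/\|z^*\|$. This number does not depend on $y$. We show that $t<2\rho c$ is impossible, so that (α) holds once $\varepsilon$ is taken below $2\rho c$.

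Let $\nu$ be the normalized orthogonal projection of $z^*$ on $E_y$. Then $\langle\nu,d\rangle\ge c$. Place a copy $C$ in $z+E_y=y+E_y$, with $b$ at $z$ and the centre of the inscribed ball at $z+\rho\nu$. A hyperplane of $z+E_y$ that supports $C$ at $z$ also supports the ball, so it is orthogonal to $\nu$. Hence $\langle z^*,w-z\rangle\ge0$ for all $w\in C$, and $z\in S(T,C)$.

If $t<2\rho c$, then

$$\|y-(z+\rho\nu)\|^2\le t^2-2t\rho c+\rho^2<\rho^2.$$

Thus $y$ lies in the relative interior of $C$ and is not a solution on $C$. This contradicts the CPP.

*Step 3: positioning the boundary segment.* Let $W$ be the orthogonal complement of $a$ in $\operatorname{aff}P-o$. The closure of $\mathbb R_+(P-o)$ has the form $\mathbb Ra+G$, where $G\ne W$ is a closed convex cone with nonempty interior in $W$.

We claim that for all nonzero $v_0,q^*\in d^\perp$ with $\langle q^*,v_0\rangle\ge0$, there is a linear isometry $J:W\to d^\perp$ such that

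$$v_0\in J(G),\qquad\langle q^*,Jg\rangle\ge0\ \text{ for all }g\in G. \tag{7}$$

If $m=2$, then $G$ is a half-line, and we map it onto $\mathbb R_+v_0$.

Let $m\ge3$, and put $G^+=\{h\in W:\langle h,g\rangle\ge0,\ \forall g\in G\}$. Choose $g_1\in G$ with $-g_1\notin G$, and let $\pi$ be the projection of $-g_1$ on $G$. Then $k=g_1+\pi$ is a nonzero element of $G\cap G^+$. Since $\dim W\ge2$, the cone $G$ has a nonzero boundary point $g_0$. Hence there is a nonzero $h_0\in G^+$ with $\langle h_0,g_0\rangle=0$.

For $s\in[0,1]$ consider the vectors

$$(1-s)k+sg_0\in G,\qquad(1-s)k+sh_0\in G^+.$$

They are nonzero, since for $s<1$ they have positive inner product with $k$. Their angle varies continuously from $0$ to $\pi/2$, so for some $s$ it equals the angle between $v_0$ and $q^*$. As $\dim d^\perp\ge\dim W$, there is a linear isometry $J:W\to d^\perp$ that sends these two vectors to positive multiples of $v_0$ and $q^*$, respectively. It satisfies (7).

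*Step 4: condition (β).* Let $\{p,q\}=\{y,z\}$ and $q^*\in T(q)\cap d^\perp$. We have to show that $q^*\in\mathbb R_{++}T(p)$. If not, then $T(p)\cap\mathbb R_+q^*=\emptyset$. As in [4], separation gives $v\in H$ with

$$\langle q^*,v\rangle\ge0>\langle p^*,v\rangle\quad\text{for all }p^*\in T(p).$$

Let $v_0$ be the component of $v$ orthogonal to $d$; if this component vanishes, put $v_0=q^*$ instead. Choose $J$ as in (7), extend it linearly by $Ja=d$, and set $C=p+J(P-o)$. Since $t<\ell$, this copy contains both $p$ and $q$.

The closure of $\mathbb R_+(C-p)$ is $\mathbb Rd+J(G)$. This cone contains $v$, so $p\notin S(T,C)$. On the other hand, $q^*$ is nonnegative on it and $\langle q^*,p-q\rangle=0$, so $q\in S(T,C)$. This contradicts the CPP.

Thus (α) and (β) hold. Proposition 2.3 and Corollary 3.3(ii) complete the proof of (i).

(ii) Let $u$ be a unit vector orthogonal to $e$, and take $A_0=\{-u\}$ and $A_1=\{u\}$ in (4). The resulting map is single-valued. It is not pseudomonotone$_*$, as the points $0$ and $e$ show.

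Let $C$ be a copy of $rP$. Suppose that $x,y\in C\cap\mathbb Re$ are distinct and that $x\in S(T,C)$. Then one of the functionals $\pm\langle u,\cdot\rangle$ attains its minimum over $C$ at every point of $[x,y]$. This segment is not contained in the relative boundary of $C$, so the functional is constant on $C$. Hence $y\in S(T,C)$, and Lemma 4.3 applies. □

In $\mathbb R^n$, all assumptions on the values except nonemptiness can be dropped, at the price of a stronger condition on $P$.

THEOREM 5.2 *Let $H=\mathbb R^n$, $n\ge2$.*

*(i) Suppose that $P$ contains a nondegenerate segment at whose midpoint the normal cone to $P$ is a half-line. If $T$ has nonempty values and passes the $P$-test on $U$, then $T^\circ$ is pseudomonotone$_*$.*

*(ii) Otherwise, there is a reduced, cyclically monotone map on $\mathbb R^n$ with nonempty values that has the CPP on all copies of $rP$, for all $r>0$, but is not pseudomonotone$_*$.*

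*Proof* (i) Let $o$ be the midpoint in question. Since $N_P(o)$ contains no line, $\dim P=n$. The segment lies in the supporting hyperplane at $o$, and we take it as $[o-\ell a,o+\ell a]$ in the previous proof.

An interior point of a set is a solution on it only if it is a zero of $T$. Therefore Steps 1 and 2 remain valid with $E_p=\mathbb R^n$.

For (β), let $\{p,q\}=\{y,z\}$, where neither point is a zero, and let $q^*\in T(q)\cap d^\perp$. Place a copy $C$ with $o$ at $p$, the segment parallel to $d$, and $N_C(p)=-\mathbb R_+q^*$. Then $q\in S(T,C)$, so $p\in S(T,C)$. Thus $T(p)$ meets $\mathbb R_+q^*$. Since $0\notin T(p)$, we get $q^*\in\mathbb R_{++}T(p)$. Proposition 2.3 now applies.

(ii) In (4), let $A_1$ be the unit sphere of $e^\perp$, and let $A_0=A_1\setminus\{u\}$ for some $u\in A_1$. This map has no zeros. It is not pseudomonotone$_*$, because $u\in T(e)$ and $u\notin\mathbb R_{++}T(0)$.

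Let $C$ be a copy of $rP$. Suppose that $x,y\in C\cap\mathbb Re$ are distinct and that $x\in S(T,C)$, and put $o=(x+y)/2$. The cone $-N_C(o)$ contains an element of $T(x)$, and it is contained in $e^\perp$. By assumption it is not a half-line, so it contains a unit vector $u'\ne u$. Then $u'\in T(y)$, and

$$\langle u',w-y\rangle=\langle u',w-o\rangle\ge0\quad\text{for all }w\in C.$$

Hence $y\in S(T,C)$, and Lemma 4.3 applies. □

For example, for maps on $\mathbb R^3$ with nonempty values, the copies of a single cube always detect a failure of the cutting plane property. The copies of a single nondegenerate triangle do so when the values are convex and compact, but not in general. Balls do not suffice even for single-valued, cyclically monotone maps.
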